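\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\title{A Direct Proof of the Cross-Lipschitz Guarantee\\ against Adversarial Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hein and Andriushchenko showed that a classifier keeps its decision on a ball whose radius is determined by the score differences and their nearby gradients. Their proof integrates the gradient along a segment, and the later simplification by Weng et al.\ quotes a Lipschitz inequality which carries the analytic content of the theorem. We prove the full result in a few lines without integration, the mean value theorem or a Lipschitz lemma. We minimize one function on $[0,1]$, and the minimizer controls all radii at once. Since only a one-sided comparison is used, the argument also covers ReLU networks and indeed all continuous classifiers.
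\end{abstract}

\section{Introduction}
A very small change of the input can alter the prediction of a neural network \cite{Sze}. An attack exhibits such a change, but a failed attack does not exclude one. For that one needs a \emph{lower bound} on the size of every successful manipulation. Hein and Andriushchenko \cite[Theorem 2.1]{HA} obtained such a bound for continuously differentiable classifiers from the fundamental theorem of calculus. Weng et al.\ \cite[Section 3]{Weng} gave a shorter derivation, the simplest published one known to us. It starts from the quoted fact that the largest dual norm of the gradient on a convex set is a Lipschitz constant \cite{PZ}. Related certificates take a Lipschitz constant as their hypothesis, see \cite{Tsu} and the recent surveys \cite{Brau,Luo}. These short arguments leave out the passage from gradients to function values, which is the only analytic step in the theorem.

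In this paper we prove the theorem with that step included. The guarantee does not need a formula for the increment of the scores. It only needs one point, between the input and its adversarial sample, at which the gradient is large. We obtain this point as the minimizer of a continuous function on $[0,1]$. Besides the existence of this minimum we use only the definition of the derivative and H\"older's inequality.

The device of adding a linear term and inspecting an extremum is classical. It underlies the textbook proofs of the mean value theorem and of Darboux's theorem \cite[Theorems 5.8--5.12]{Rud} and, in metric form, the derivation of error bounds from Ekeland's principle \cite{AC,Eke}. It is also well known that increment inequalities can be proved without the mean value theorem, see e.g.\ \cite{Sza}. Our contribution is to fit this device to the guarantee so that no intermediate result remains. As the earlier proofs are already short, the gain is modest; Section \ref{sec:cmp} states exactly what is saved.

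\section{Robustness Guarantees for Differentiable Classifiers}
A classifier $f:\R^d\to\R^K$, $K\geq 2$, assigns to each input a class of largest score. We fix an input $x$ and assume, as in \cite{HA}, that its class $c$ is unique, so that $f_c(x)>f_j(x)$ for all $j\neq c$. Let $p,q\in[1,\infty]$ satisfy $\frac1p+\frac1q=1$, and let $B_p(x,R)$ be the closed $p$-norm ball of radius $R$ around $x$. For $a>0$ we put $a/0=\infty$ and $a/\infty=0$.

\subsection{Direct Proof of the Robustness Guarantee}

\begin{theorem}[Hein and Andriushchenko]\label{th:main}
Suppose that $f$ is continuously differentiable, and define $\alpha\in(0,\infty]$ by
\begin{equation}\label{eq:alpha}
\alpha=\sup_{R>0}\,\min\left\{\min_{j\neq c}\frac{f_c(x)-f_j(x)}{\max\limits_{y\in B_p(x,R)}\norm{\nabla f_c(y)-\nabla f_j(y)}_q},\;R\right\}.
\end{equation}
If $\norm{\delta}_p\leq\alpha$, then $c$ is a class of largest score at $x+\delta$. If $\norm{\delta}_p<\alpha$, it is the only one.
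\end{theorem}

\begin{proof}
Let $g=f_c-f_j$ with $j\neq c$, and suppose that $g(x+\delta)\leq0$. The continuous function
\[ \varphi(t)=g(x+t\delta)+t\,g(x) \]
satisfies $\varphi(1)\leq\varphi(0)$, so it attains its minimum over $[0,1]$ at some $t>0$. A step to the left cannot decrease $\varphi$, hence $\varphi'(t)\leq0$. With $y=x+t\delta$ and H\"older's inequality this gives
\begin{equation}\label{eq:key}
g(x)\;\leq\;-\inner{\nabla g(y),\delta}\;\leq\;\norm{\nabla g(y)}_q\norm{\delta}_p .
\end{equation}
For every $R$, either $R<\norm{\delta}_p$, or $y\in B_p(x,R)$ and then the $j$-th quotient in \eqref{eq:alpha} is at most $\norm{\delta}_p$ by \eqref{eq:key}. Hence $\alpha\leq\norm{\delta}_p$. Thus $g>0$ on the open ball of radius $\alpha$ around $x$, and by continuity $g\geq0$ on the closed ball.
\end{proof}

This is the full statement of \cite[Theorem 2.1]{HA}, with two points of notation made precise. First, we write a supremum over $R$, which equals the maximum in \cite{HA} whenever that exists; for a constant classifier it does not. Second, the conclusion is written there as $c=\operatorname{arg\,max}_j f_j(x+\delta)$ on the closed ball. On the boundary this has to allow ties: for $d=1$, $f_1(y)=y$, $f_2(y)=0$ and $x=1$ one has $\alpha=1$, and the two scores agree for $\delta=-1$.

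\subsection{Derivation of the Lipschitz Bound from the Guarantee}
The Lipschitz route to Theorem \ref{th:main} takes inequality \eqref{eq:lip} below as given. We now show that the theorem returns this inequality by a substitution, so that quoting it amounts to quoting a reformulation of the theorem. Nothing from here on is needed for the proof above.

\begin{proposition}\label{pro:lip}
Let $h:\R^d\to\R$ be continuously differentiable, let $R>0$, and put $L=\max_{y\in B_p(x,R)}\norm{\nabla h(y)}_q$. Then
\begin{equation}\label{eq:lip}
|h(x+\delta)-h(x)|\leq L\norm{\delta}_p\qquad\text{whenever }\norm{\delta}_p\leq R.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta$ and $\varepsilon>0$, and take the two scores $f_1=h-h(x)+L\norm{\delta}_p+\varepsilon$ and $f_2=0$. Then $c=1$, and the given radius $R$ in \eqref{eq:alpha} shows that $\alpha\geq\norm{\delta}_p$. Theorem \ref{th:main} yields $f_1(x+\delta)\geq0$, that is $h(x)-h(x+\delta)\leq L\norm{\delta}_p+\varepsilon$. Let $\varepsilon\to0$, and repeat with $-h$ in place of $h$.
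\end{proof}

\section{Box Constrained Guarantees for Non-Smooth Classifiers}
The minimizer in our proof exists whether or not $f$ is differentiable, and we compare it only with points on one side. The gradient norm can therefore be replaced by the rate of steepest ascent
\[ s_g(y)=\limsup_{z\to y,\;z\neq y}\frac{\max\{g(z)-g(y),0\}}{\norm{z-y}_p}\in[0,\infty], \]
which is the strong slope of $-g$ used in the theory of error bounds \cite{AC}. We also allow a convex constraint on the input, such as the box $[0,1]^d$ considered in \cite{HA}.

\begin{proposition}\label{pro:cont}
Let $f$ be continuous and let $C\subseteq\R^d$ be a convex set containing $x$. Define $\alpha\in[0,\infty]$ by \eqref{eq:alpha} with the denominators $\sup_{y\in B_p(x,R)\cap C}s_{f_c-f_j}(y)$. Then both conclusions of Theorem \ref{th:main} hold for all $\delta$ with $x+\delta\in C$.
\end{proposition}

\begin{proof}
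Let $g=f_c-f_j$ with $j\neq c$, and suppose that $x+\delta\in C$ and $g(x+\delta)\leq0$; in particular $\delta\neq0$. Choose $\varphi$, $t$ and $y$ as before, and note that $y\in C$. For $0<\tau\leq t$ the inequality $\varphi(t-\tau)\geq\varphi(t)$ reads
\[ g(y-\tau\delta)-g(y)\geq\tau\,g(x). \]
Dividing by $\tau\norm{\delta}_p$ and letting $\tau\to0$ gives $s_g(y)\geq g(x)/\norm{\delta}_p$. So the $j$-th quotient is at most $\norm{\delta}_p$ for every $R\geq\norm{\delta}_p$, and $\alpha\leq\norm{\delta}_p$. This proves the claim for the open ball. If $0<\norm{\delta}_p\leq\alpha$ and $x+\delta\in C$, apply it to $\theta\delta$ with $0<\theta<1$ and let $\theta\to1$. The case $\delta=0$ holds by assumption.
\end{proof}

For a ReLU network, $g=f_c-f_j$ is affine on each of finitely many closed polyhedra covering $\R^d$. Every $z$ close enough to $y$ lies in a polyhedron containing $y$. Hence $s_g(y)$ is at most the largest $q$-norm of the gradients of the affine pieces meeting at $y$. A guarantee of this kind is known from \cite[Lemma 3.3]{Weng}, where it requires a second Lipschitz lemma.

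\section{Comparison of the Proofs}\label{sec:cmp}
We compare the proofs by what they need beyond the definition of the derivative and H\"older's inequality, taking \cite{Rud} as the reference development of calculus.

\paragraph{Integration along the segment:} The proof in \cite{HA} represents the increments as integrals, estimates under the integral sign, and bounds the resulting integral uniformly over a ball. The representation rests on the integrability of continuous functions and on the fundamental theorem of calculus, whose proof uses the mean value theorem \cite[Theorems 6.8 and 6.21]{Rud}. None of these enters our proof.

\paragraph{Lipschitz continuity:} The proof in \cite{Weng} has three stages: the quoted Lemma 3.1, the margin bound in Theorem 3.2, and its localization to a fixed radius in Corollary 3.2.1. By Proposition \ref{pro:lip}, the part of the lemma that it needs is the guarantee in another form. The usual proofs of that lemma go through an integral or the mean value theorem. In our proof the three stages and the optimization over $R$ become a single argument.

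\paragraph{The mean value theorem:} One can shorten both proofs by obtaining \eqref{eq:key} from Lagrange's mean value theorem. If that theorem is counted as free, the result is about as short on the page as our proof. Written out, however, it subtracts a secant, distinguishes the cases of a constant function, an interior maximum and an interior minimum, and compares difference quotients from both sides to get a vanishing derivative. This work produces an \emph{equality} at an \emph{interior} point, and the guarantee needs neither. We keep one minimum, which may be the endpoint $t=1$, and one side. The omitted steps are not present in disguise: the same argument proves Proposition \ref{pro:cont} for functions with kinks, for which the mean value theorem is false, as $|t|$ on $[-1,1]$ shows.

\paragraph{The remaining ingredients:} We use H\"older's inequality once, and the completeness of $\R$ once, to obtain the minimizer. The theorem implies the former, by Proposition \ref{pro:lip} with linear $h$. It also needs some form of the latter, by a standard example, cf.\ \cite{Pro}. Over $\mathbb{Q}$, take $f_1(y)=\operatorname{sign}(2-y^2)$, $f_2=0$ and $x=0$. Both scores are locally constant, so every quotient in \eqref{eq:alpha} is infinite, and yet the decision at $y=2$ differs from that at $x$.

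\paragraph{Outlook} The validity of the guarantee comes down to a first-order condition in one variable. Its evaluation is a separate matter which our argument does not make easier: one still has to bound the gradient, or the slope, of a deep network over a ball.

\end{document}
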